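# Deconvolution of long memory sequences when the errors are unknown and dependent

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the distribution of a linear process can be recovered from noisy observations when the noise is only known to have short memory. The coefficients and the innovation distribution are also unknown, and the errors need not be independent at any lag. We show that the coefficients are identifiable if and only if the spectral density is unbounded and the innovations are not normal. Under a standard additional condition, the distributions of both processes are then identifiable too. For coefficients decaying like $k^{-\gamma}$, $1/2<\gamma<1$, we construct density estimators. Their rate is polynomial if the errors and innovations are ordinary smooth. For sub-Gaussian innovations, with no smoothness condition on the errors, the logarithm of the minimax mean square error is of exact order $-(\ln n/\ln\ln n)^{1/(2\gamma)}$.

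## 1. Introduction

Density deconvolution is well understood when the error distribution is known. Fan [6] found the optimal rates for independent data, and weakly dependent data were treated in [5, 19]. Kulik [15] studied the deconvolution kernel estimator for linear processes, including long range dependent ones.

If the error distribution is unknown, something else has to separate the signal from the noise. Usually this is exact independence between errors, as with repeated measurements [3, 14, 16]. The closest result to ours is due to Gassiat, Le Corff and Lehéricy [9]. They identify a light-tailed signal with two suitably dependent blocks, provided that the two blocks of errors are independent; see [8] for hidden Markov chains with i.i.d. errors. Serially dependent errors can be removed by higher order cumulants if they are Gaussian [10]. For long memory signals in noise, work has concentrated on the memory parameter [1, 12].

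In this paper we observe
$$Y_j=X_j+\epsilon_j,\qquad X_j=\sum_{k=0}^\infty c_kZ_{j-k},\tag{1}$$
where the $Z_j$ are i.i.d. and $\{\epsilon_j\}$ is a strictly stationary sequence independent of them. The main example is the long range dependent (LRD) signal of [15], with $c_k\sim k^{-\gamma}L_0(k)$, $\gamma\in(1/2,1)$ and $L_0$ slowly varying. There the errors are i.i.d. with a known density, and long memory is treated as a possible obstacle. We ask whether long memory can *replace* the knowledge of the errors.

Second order properties cannot achieve this, since they determine the spectral density of $X$ only up to a bounded function. However, there is more information at long lags. The supersmooth case in [15] uses an expansion of the joint density of $(Y_0,Y_k)$ (see also [11]), in which the leading correction to independence is proportional to $\rho_k=\mathrm EX_0X_k$. Our results come from the remainder in that expansion. It contains a term proportional to $c_k$, which is smaller than $\rho_k$ but is still not summable. Short memory errors cannot produce such a term, and its multivariate version determines the signal.

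This leads to a characterization valid for all square summable coefficients (Theorem 2.1 and Proposition 2.2). It needs neither independence nor moments of the errors. We then obtain polynomial rates in the ordinary smooth case (Theorem 2.4), and matching upper and lower bounds when the smoothness of the errors is unrestricted (Theorems 2.6 and 2.7).

Several ingredients are borrowed. Mixed differences of logarithms of characteristic functions, and the exceptional role of the normal law, go back to [14, 20]. Recovering a filter from a polyspectrum is the idea of [17]; see [4, 7] for uniqueness without noise. The stability argument for the phase is the Fourier analysis of the linearity test [2]. Analytic continuation from a neighbourhood of zero, and band-limited errors in the lower bound, are used in [9].

## 2. Results

Throughout, $\mathrm EZ=0$, $\mathrm EZ^2=1$, $\mathrm EZ^4<\infty$ and $\sum c_k^2<\infty$. We normalize by $c_0>0$, but we also admit the zero signal $c\equiv0$. Put $c_k=0$ for $k<0$ and $C(\lambda)=\sum_kc_ke^{ik\lambda}$. Boundedness of $C$ means essential boundedness. Under the LRD assumption $C$ is unbounded, because $\sum c_kx^k\to\infty$ as $x\uparrow1$.

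Marginal characteristic functions are denoted by $\phi_Z,\phi_X,\phi_\epsilon,\phi_Y$. For a finitely supported real sequence $t=(t_l)_{l\in\mathbb Z}$ let
$$\Phi_Y(t)=\mathrm E\exp\Big(i\sum_lt_lY_l\Big),$$
and define $\Phi_X,\Phi_\epsilon$ likewise. A tilde refers to a second model of the form (1).

### 2.1. Identifiability

Our short memory condition is the following.

**(SM)** For every finitely supported $t$, the stationary sequence $U_j=\exp(i\sum_lt_l\epsilon_{j+l})$ has a bounded spectral density. Equivalently, $\mathrm{Var}\sum b_jU_j\le M_t\sum|b_j|^2$ for all finitely supported complex sequences $b$.

It holds for every sequence with summable strong mixing coefficients. By Lemma B, it also holds for linear processes as above with $\sum|c_k|<\infty$.

**Theorem 2.1.** *Assume that the processes $X+\epsilon$ and $\tilde X+\tilde\epsilon$ have the same distribution, and that $\epsilon,\tilde\epsilon$ satisfy* (SM). *If $C$ is unbounded and $Z$ is not normal, then $\tilde c=c$, and $\phi_{\tilde Z}=\phi_Z$ in a neighbourhood of zero.*

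*Assume in addition that $\phi_Y$ has no real zeros, or that $\mathrm Ee^{\delta|Z|}<\infty$ for some $\delta>0$. Then $\tilde X\overset{\rm d}=X$ and $\tilde\epsilon\overset{\rm d}=\epsilon$ as processes.*

The two main assumptions are necessary at every point of the model.

**Proposition 2.2.** *Assume* (SM) *and $c\not\equiv0$. If $C$ is bounded or $Z$ is normal, then $Y\overset{\rm d}=\tilde X+\tilde\epsilon$ for a model satisfying* (SM) *in which $\mathrm{Var}\tilde X_0<\mathrm{Var}X_0$.*

**Remark 2.3.** Theorem 2.1 covers seasonal long memory and very weak long memory, such as $c_k=1/(k+1)$. Since both components are identified, their roles may be exchanged. Thus a short memory signal can be separated from unknown non-Gaussian LRD linear errors.

### 2.2. Ordinary smooth errors

For an integer $K\ge5$, let $\Theta_K$ be the class of models satisfying the following conditions.

**(A1)** $1/K\le c_0\le K$, $|C|\ge1/K$ a.e., and $|c_k-Ak^{-\gamma}|\le K/k$ for $k\ge1$, with some $A\in[1/K,K]$ and $\gamma\in[1/2+1/K,\,1-1/K]$.

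**(A2)** $\mathrm E|Z|^5\le K$, and $\nu:=\mathrm EZ^4-3$ satisfies $|\nu|\ge1/K$.

**(A3)** $\mathrm E|\epsilon_0|^{1/K}\le K$, and the strong mixing coefficients of the errors satisfy $\alpha(k)\le K/k$.

For large $K$, condition (A1) covers causal invertible FARIMA filters with memory parameter in $(0,1/2)$. Condition (A3) allows Cauchy errors. From now on, $M$ and $\kappa$ are positive constants which may change from line to line. In statements about $\Theta_K$ they depend on $K$ only.

We associate a minimum distance estimator with any subclass $\Theta\subset\Theta_K$. Let $m=\lfloor n^\eta\rfloor$, where $\eta=\eta(K)>0$ is sufficiently small. Let $\mathcal T_m$ consist of all $t$ with at most four non-zero coordinates, whose indices and values lie in $[-m,m]$. Let $\mathcal G_m\subset\mathcal T_m$ be the finite subset on which all values are multiples of $m^{-2K}$. Put
$$\hat\Phi_n(t)=\frac1{n-2m}\sum_{j=m+1}^{n-m}\exp\Big(i\sum_lt_lY_{j+l}\Big).$$
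Fix a finite set of models in $\Theta$ which approximates every $\Phi_Y$ arising in $\Theta$ to within $1/(8m)$ on $\mathcal G_m$. From this set select a model minimizing $\max_{\mathcal G_m}|\Phi_Y-\hat\Phi_n|$. Let $\hat c_n$ be its coefficient sequence and $\hat f_n$ its marginal signal density. The construction does not use $\gamma$.

Let $\Theta_K^{\rm os}\subset\Theta_K$ be defined by
$$\min\{|\phi_\epsilon(u)|,|\phi_Z(u)|\}\ge K^{-1}(1+|u|)^{-K},\qquad u\in\mathbb R.\tag{2}$$
Note that (2) involves only the marginal distribution of the errors.

**Theorem 2.4.** (i) *For $\Theta=\Theta_K$ we have $\sup_\Theta\mathrm E\|\hat c_n-c\|_2^2\le Mn^{-\kappa}$.*

(ii) *For $\Theta=\Theta^{\rm os}_K$ we have $\sup_\Theta\mathrm E\|\hat f_n-f_X\|_\infty^2\le Mn^{-\kappa}$.*

**Remark 2.5.** Our exponent $\kappa$ is small, and we do not determine the best one. Nor do we claim that the estimator is computationally practical.

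### 2.3. Errors of arbitrary smoothness

We now drop (2), so that $\phi_\epsilon$ may be supersmooth or may vanish outside an interval. Let $\Theta_K^{\rm sg}\subset\Theta_K$ be defined by $\mathrm E\exp(Z^2/K)\le2$, and put
$$v_n(\gamma)=\Big(\frac{\ln n}{\ln\ln n}\Big)^{1/(2\gamma)}.$$

**Theorem 2.6.** *Let $\Theta=\Theta_K^{\rm sg}$. For every model in $\Theta$ with exponent $\gamma$,*
$$\mathrm E\|\hat f_n-f_X\|_\infty^2\le M\exp(-\kappa v_n(\gamma)).$$

This is faster than any power of $1/\ln n$. The order of the exponent cannot be improved, even if the coefficients and the error distribution are known.

**Theorem 2.7.** *Let $\gamma\in(1/2,1)$ and $c_k=(k+1)^{-\gamma}$. There are an i.i.d. error sequence and a constant $M$ such that, for all sufficiently large $K$ and $n$, every estimator $S_n=S_n(Y_1,\dots,Y_n)$ satisfies*
$$\sup\mathrm E(S_n-f_X(0))^2\ge\exp(-Mv_n(\gamma)).$$
*The supremum is over the innovation distributions for which the model belongs to $\Theta_K^{\rm sg}$.*

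## 3. Proofs

Let $e_l$ be the $l$th unit sequence. Put $a_k=a_k(t)=\sum_lt_lc_{k+l}$, so that $\Phi_X(t)=\prod_k\phi_Z(a_k)$. On an interval around zero on which $\phi_Z$ does not vanish, let $\Psi$ be its continuous logarithm with $\Psi(0)=0$. Define
$$\chi(u)=\Psi'(u)+u,$$
so that $\chi(0)=\chi'(0)=0$. All upper bounds are based on
$$D_m(t,s)=\ln\frac{\Phi_Y(t+se_m)}{\Phi_Y(t)\Phi_Y(se_m)}=D_m^X(t,s)+D_m^\epsilon(t,s).\tag{3}$$
Here the two summands are the corresponding expressions for $X$ and $\epsilon$. We use (3) only when both are close to zero, so the logarithm is the principal one.

**Lemma 3.1.** *Assume that $\phi_Z\ne0$ on $[-u_1,u_1]$ and that $|a_k|+|sc_{k+m}|\le u_1$ for all $k$. Then the ratio for $X$ in* (3) *has the logarithm*
$$D^X_m(t,s)=\sum_ka_k\{\chi(sc_{k+m})-sc_{k+m}\}+s\sum_k\chi(a_k)c_{k+m}+R_m.\tag{4}$$
*With suprema taken over $[-u_1,u_1]$,*
$$|R_m|\le s^2\sup|\Psi^{(4)}|\sum_ka_k^2c_{k+m}^2,\qquad |D_m^X(t,s)|\le|s|\sup|\Psi''|\sum_k|a_kc_{k+m}|.$$

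*Proof.* We have
$$\Psi(u+v)-\Psi(u)-\Psi(v)=\int_0^u\!\!\int_0^v\Psi''(x+y)\,dy\,dx.$$
Moreover, $\Psi''(x+y)$ differs from $-1+\chi'(x)+\chi'(y)$ by at most $|xy|\sup|\Psi^{(4)}|$. Take $u=a_k$, $v=sc_{k+m}$ and sum over $k$. □

The first sum in (4) is linear in $t$. The second one carries the information that we use.

Norms on the circle refer to normalized Lebesgue measure, and $\check x(\lambda)=\sum_kx_ke^{-ik\lambda}$. We recall two classical facts.

* If $x\ne0$ is a one-sided square summable sequence, then $\ln|\check x|$ is integrable. In particular, $\check x\neq0$ a.e.
* If a characteristic function is the exponential of a polynomial near zero, then the distribution is normal. This follows from analytic continuation and Marcinkiewicz's theorem; see [18, Chapter 7].

### 3.1. Identifiability

*Proof of Theorem 2.1.* Call $t$ *admissible* if $\Phi_Y(t)\ne0$, if $\phi_Z(u)\ne0$ for $|u|\le\|a(t)\|_\infty$, and if the latter condition holds in the second model as well. This is an open condition in any finite set of coordinates. If $\phi_Y$ has no zeros in $[-|\tau|,|\tau|]$, then $\tau e_0$ is admissible. Fix $s\ne0$ such that $se_0$ is admissible.

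*Step 1: removing the errors.* Let $\mathcal B$ be the space of sequences of Fourier coefficients of bounded functions. Then $\ell^1\subset\mathcal B\subset\ell^2$. Let $t$ be admissible. By (SM) and the Cauchy–Schwarz inequality, the cross-covariances
$$r_m=\Phi_\epsilon(t+se_m)-\Phi_\epsilon(t)\Phi_\epsilon(se_m),\qquad m\in\mathbb Z,$$
define a bounded Toeplitz form, and hence belong to $\mathcal B$. For large $|m|$,
$$D_m^\epsilon(t,s)=\frac{r_m}{\Phi_\epsilon(t)\phi_\epsilon(s)}+O(|r_m|^2).$$
Thus $D^\epsilon_m$ agrees with an element of $\mathcal B$ for all but finitely many $m$.

Since $a_k$ and $c_k$ tend to zero, Lemma 3.1 applies for large $|m|$. It shows that $D^X_m\to0$ and that the remainders $R_m$ are summable. Put
$$G_t(\lambda)=\sum_k\chi(a_k(t))e^{-ik\lambda},\qquad \Lambda(\lambda)=s^{-1}\overline{C(\lambda)}G_{se_0}(-\lambda)-|C(\lambda)|^2.$$
The function $G_t$ is continuous, because $\chi(a_k)=O(a_k^2)$. With $\hat t(\lambda)=\sum t_le^{il\lambda}$ we have $\check a=\hat t\,\overline C$. Hence the two sums in (4) add up to the $m$th Fourier coefficient of the integrable function $s(\hat t\Lambda+CG_t)$. Since $D_m$ is the same in both models,
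$$\hat t(\Lambda-\tilde\Lambda)+CG_t-\tilde C\tilde G_t\in L^\infty\quad\text{for every admissible }t.\tag{5}$$

*Step 2: approaching a pole.* Taking $t=se_0$ in (5) gives
$$\big||C|^2-|\tilde C|^2\big|\le M(1+|C|+|\tilde C|)\quad\text{a.e.}$$
So $|C|-|\tilde C|$ is bounded, and in particular $\tilde c\not\equiv0$. Choose points $\lambda_n$ of approximate continuity of both $C$ and $\tilde C$ such that $|C(\lambda_n)|\to\infty$. At these points the essential bound in (5) holds for every admissible $t$. Passing to a subsequence, we have $\lambda_n\to\lambda_0$ and $\tilde C(\lambda_n)/C(\lambda_n)\to b$, where $|b|=1$.

Evaluate (5) at $\lambda_n$ and divide by $C(\lambda_n)$. For $t=\tau e_0$ with small $\tau\neq0$ we obtain
$$\lim_n\frac{(\Lambda-\tilde\Lambda)(\lambda_n)}{C(\lambda_n)}=\frac{b\tilde G_{\tau e_0}(\lambda_0)-G_{\tau e_0}(\lambda_0)}{\tau}=O(\tau).$$
The left-hand side does not depend on $\tau$, so it is zero. Consequently, with $w=e^{-i\lambda_0}$,
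$$\sum_kw^k\chi(a_k(t))=b\sum_kw^k\tilde\chi(\tilde a_k(t))\quad\text{for every admissible }t.\tag{6}$$

*Step 3: the coefficients.* We may differentiate (6) twice term by term, since $\chi'(u)=O(|u|)$ and $\chi''$ is locally bounded. Differentiate at $\tau e_0$ in the directions $e_j$ and $e_l$, and subtract the same identity at $\tau=0$. This gives
$$\sum_kd_kc_{k+j}c_{k+l}=\sum_k\tilde d_k\tilde c_{k+j}\tilde c_{k+l},\qquad j,l\in\mathbb Z,\tag{7}$$
where
$$d_k=w^k\{\chi''(\tau c_k)-\chi''(0)\},\qquad \tilde d_k=bw^k\{\tilde\chi''(\tau\tilde c_k)-\tilde\chi''(0)\}.$$
These sequences are one-sided. They are square summable because the fourth moments are finite. Since $Z$ is not normal, $\Psi$ is not a polynomial near zero. We may therefore choose a small $\tau$ with $d_0\ne0$.

The two sides of (7) are Fourier coefficients of integrable functions of two variables. Thus
$$C(\lambda)C(\mu)\check d(\lambda+\mu)=\tilde C(\lambda)\tilde C(\mu)\check{\tilde d}(\lambda+\mu)\quad\text{a.e.},$$
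and the left-hand side is non-zero a.e. Put $Q=\tilde C/C$. Then $Q(\lambda)Q(\mu)$ is a function of $\lambda+\mu$. For every $h$ it follows that $Q(\lambda+h)Q(\mu)=Q(\lambda)Q(\mu+h)$ a.e., that is, $Q(\cdot+h)=\xi(h)Q$ for a constant $\xi(h)\neq0$.

The map $\xi$ is a measurable homomorphism of the circle, so $\xi(h)=e^{ilh}$ for some integer $l$. Hence $\tilde c$ is a multiple of a shift of $c$. Since $c_0,\tilde c_0>0$ and $|b|=1$, we conclude that $\tilde c=c$ and $b=1$.

*Step 4: the innovations.* Differentiate (6) once at an admissible point $\tau e_0$. We obtain $\sum_kx_kc_{k+l}=0$ for all $l$, where $x_k=w^k(\chi'-\tilde\chi')(\tau c_k)$ is square summable. Thus $\check xC=0$ a.e., and so $x=0$. In particular $\Psi''(\tau c_0)=\tilde\Psi''(\tau c_0)$. Integrating twice shows that $\phi_Z=\phi_{\tilde Z}$ near zero, and on the whole line if $\phi_Y$ has no zeros. If $Z$ has an exponential moment, agreement near zero already implies $\tilde Z\overset{\rm d}=Z$.

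In the first case $\Phi_X$ has no zeros. In the second it is real analytic in any finite set of coordinates, and hence non-zero on a dense set. In both cases $\Phi_\epsilon=\Phi_Y/\Phi_X$ is determined. □

*Proof of Proposition 2.2.* If $C$ is bounded, then $Y$ satisfies (SM) by Lemma B, and we take $\tilde X=0$.

If $Z$ is normal, put $g=\frac12\min(1,|C|^2)$. Both $g$ and $|C|^2-g$ have integrable logarithms. Hence they are the squared moduli of transfer functions of independent causal Gaussian linear processes $X'$ and $\tilde X$, respectively. We have $X\overset{\rm d}=\tilde X+X'$, and $\tilde\epsilon=X'+\epsilon$ satisfies (SM) by Lemma B. □

### 3.2. Ordinary smooth case

We write $x\approx y$ if $|x-y|\le Mm^{-\kappa}$, and $x=O^*(y)$ if $|x|\le M(\ln m)^M|y|$. Such statements are uniform in all other variables, and $m$ is assumed to be large. The next lemma is a quantitative version of Theorem 2.1.

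**Lemma 3.2.** *There are $r,\delta>0$, depending on $K$ only, with the following property. Suppose that two models in $\Theta_K$ satisfy*
$$|\Phi_Y(t)-\Phi_{\tilde Y}(t)|\le1/m,\qquad t\in\mathcal T_m.\tag{8}$$
*Then $\gamma\approx\tilde\gamma$, $\|c-\tilde c\|_2\approx0$, and $\phi_X\approx\phi_{\tilde X}$ on $[-T,T]$ with $T=r$. If both models satisfy* (2), *the last statement holds with $T=(\delta\ln m)^\gamma$.*

*Proof.* We have $\|c\|_\infty\le2K$. By the moment assumptions, each of $\Phi_X,\Phi_\epsilon,\Phi_Y$ satisfies
$$|\Phi(t)-\Phi(t')|\le M\sum_l|t_l-t'_l|^{1/K}.\tag{9}$$
Choose $r\in(0,1)$ so small that $|\phi_Z(u)-1|\le1/10$ for $|u|\le8Kr$. Require also that $\Phi_X(t)$ and $\Phi_\epsilon(t)$ be within $1/10$ of one whenever $t$ has at most four non-zero coordinates and $\sum|t_l|\le4r$. We use the standard bound $16\alpha(k)$ for the covariance of complex functions of the errors which are bounded by one and separated by a lag $k$.

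*Step 1: the tails of the coefficients.* By (A1) and comparison with an integral,
$$\rho_l=A^2B(2\gamma-1,1-\gamma)\,l^{1-2\gamma}+O(l^{-\gamma}\ln l),$$
where $B$ is the beta function. Lemma 3.1 and (A3) give $D_l(re_0,r)=-r^2\rho_l+O(l^{-\gamma})$. Both error terms are of relative order $O(l^{-1/K}\ln l)$. By (8), the values of $D_l(re_0,r)$ in the two models differ by $O(1/m)$ for large $l\le m$. Comparing them at $l=m$ and $l=\lfloor m/2\rfloor$, we find
$$\gamma\approx\tilde\gamma,\qquad A\approx\tilde A,\qquad\tilde c_m/c_m\approx1.\tag{10}$$

*Step 2: the term of order $c_m$.* We treat both values of $T$ together. Let $N=\lfloor\sqrt m\rfloor$ and consider
$$t=\tau e_0+z_1e_{l_1}+z_2e_{l_2},\qquad|\tau|\le T,\quad|l_1|,|l_2|\le N,\quad|z_1|,|z_2|\le(\ln m)^{-M_0},\tag{11}$$
with $M_0=M_0(K)$ large. We claim that in both models, at the points $t$ and $2t$,
$$1/\Phi_\epsilon=O^*(1),\qquad1/\Phi_X=O(m^{M_1\delta}),\tag{12}$$
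where $M_1$ does not depend on $\delta\in(0,1)$. We also claim that the first five derivatives of $\Psi$ and $\tilde\Psi$ are $O^*(1)$ on $[-8KT,8KT]$.

For $T=r$ all this follows from the choice of $r$. Under (2), the bound on the derivatives follows from (A2), and the bound on $1/\Phi_\epsilon$ from (9). Further, (2) and $|\phi_Z(u)|\ge1-u^2/2$ imply $|\phi_Z(u)|\ge(1+u^2)^{-M}$. Lemma C then gives $|\Phi_X|\ge\exp(-MT^{1/\gamma})$. The same bound holds in the second model, since $T^{1/\tilde\gamma}\le2T^{1/\gamma}$ by (10). This proves the claims.

Fix $\delta$ with $M_1\delta\le1/(2K)$. At $(t,r)$ and $(2t,r)$ we have $D_m^X\to0$ by Lemma 3.1. By (A3), (8) and (12), at the same points,
$$D_m^\epsilon=O^*(1/m),\qquad D_m-\tilde D_m=O^*(m^{-1+1/(2K)}).$$
Since $c_m\ge m^{-1+1/K}/M$, both quantities are $\approx0$ after division by $c_m$.

To eliminate the linear term in (4), put
$$\theta(u)=\chi(2u)-2\chi(u),\qquad V(t)=\sum_k\theta(a_k(t)).$$
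As $a_k=0$ for $k<-N$, we get
$$D_m^X(2t,r)-2D_m^X(t,r)=r\sum_k\theta(a_k)c_{k+m}+O^*(c_m^2).$$
For $|k|\le2N$ we have $c_{k+m}/c_m\approx1$. For $k>2N$ this ratio is bounded, and $\sum_{k>2N}|\theta(a_k)|=O^*(N^{-2/K})$. Hence the last display divided by $rc_m$ is $\approx V(t)$. Together with (10), this yields $V(t)\approx\tilde V(t)$ for all $t$ in (11).

The derivatives of $V$ and $\tilde V$ in $(\tau,z_1,z_2)$ up to order four are $O^*(1)$. We can therefore compare derivatives up to order three by finite differences, with a step equal to a suitably small negative power of $m$. Since $\theta'''(0)=6\nu$, we obtain
$$\nu\sum_kc_kc_{k+l_1}c_{k+l_2}\approx\tilde\nu\sum_k\tilde c_k\tilde c_{k+l_1}\tilde c_{k+l_2},\qquad|l_1|,|l_2|\le N,\tag{13}$$
$$\sum_k\theta'(\tau c_k)c_{k+l}\approx\sum_k\tilde\theta'(\tau\tilde c_k)\tilde c_{k+l},\qquad|\tau|\le T,\ |l|\le N.\tag{14}$$

*Step 3: the coefficients.* Let $\lambda_1,\lambda_2$ be independent and uniform on the circle, and let $\lambda_3=-\lambda_1-\lambda_2$. The sum on the left of (13) is a Fourier coefficient of $\prod_{j=1}^3C(\lambda_j)$. Truncating $c$ at $L$ turns this product into a trigonometric polynomial of degree at most $L$ in each variable. By the Cauchy–Schwarz inequality, it changes the product by $O(L^{-1/K})$ in $L^1$. Apply Lemma A with $L$ a small power of $m$. With the real number $b=(\tilde\nu/\nu)^{1/3}$ we get
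$$\mathrm E\Big|\prod_{j=1}^3C(\lambda_j)-\prod_{j=1}^3b\tilde C(\lambda_j)\Big|\approx0.$$
Both products are bounded away from zero. Writing $b\tilde C/C=e^gP$, with $g$ real and $|P|=1$, we therefore have
$$\mathrm E|g(\lambda_1)+g(\lambda_2)+g(\lambda_3)|\approx0,\qquad\mathrm E|P(\lambda_1)P(\lambda_2)P(\lambda_3)-1|\approx0.$$

The $\lambda_j$ are pairwise independent. The first relation gives $\mathrm Eg(\lambda_1)\approx0$ and then, by conditioning on $\lambda_1$, $\|g\|_1\approx0$. The Fourier coefficients $\pi_k$ of $P$ are real and satisfy $\sum\pi_k^2=1$. The second relation gives
$$1\ge\sup_k\pi_k\ge\sum_k\pi_k^3\approx1.$$
Thus $\|P-e^{il\cdot}\|_2\approx0$ for some $l$. Now
$$|b\tilde C-e^{il\cdot}C|\le(|C|+|b\tilde C|)\big(\min(|g|,1)+|P-e^{il\cdot}|\big).$$
Integrating and using the Cauchy–Schwarz inequality, we get $\sup_k|b\tilde c_k-c_{k-l}|\approx0$.

Since $c_0,\tilde c_0\ge1/K$, necessarily $l=0$. For $k$ a small power of $m$, (A1) and (10) give $\tilde c_k/c_k\approx1$, whence $b\approx1$. Finally,
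$$\|c-\tilde c\|_2^2\le L\|c-\tilde c\|_\infty^2+ML^{-2/K}$$
for every $L\geq1$, so $\|c-\tilde c\|_2\approx0$.

*Step 4: the characteristic function.* We may now replace $\tilde c$ by $c$ in (14). Put $x_k=(\theta'-\tilde\theta')(\tau c_k)=O^*(|c_k|)$. By (14), the Fourier coefficients of $\check xC$ up to order $N$ are $\approx0$. Truncation and Lemma A give $\|\check xC\|_1\approx0$. Since $|C|\ge1/K$, it follows that $\sup_k|x_k|\approx0$. Therefore $\theta'\approx\tilde\theta'$ on $|u|\le T\|c\|_\infty$.

By telescoping, $\chi'(u)=\frac12\sum_{j\ge1}\theta'(2^{-j}u)$. The terms with $j>\ln m$ contribute $\approx0$. Hence $\Psi''\approx\tilde\Psi''$ on the same interval, and $|\Psi(u)-\tilde\Psi(u)|\le Mm^{-\kappa}u^2$ there. For $|\tau|\le T$ we conclude that
$$\sum_k\Psi(\tau c_k)\approx\sum_k\tilde\Psi(\tau c_k)\approx\sum_k\tilde\Psi(\tau\tilde c_k).$$
Exponentiating completes the proof. □

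**Lemma 3.3.** *If $\eta$ is sufficiently small, then the true model and the selected model satisfy* (8) *with probability at least $1-Mn^{-\kappa}$.*

*Proof.* We have $|\phi_Z(u+v)-\phi_Z(u)\phi_Z(v)|\le|uv|$. Hence, for $t\in\mathcal T_m$, the covariance of two summands of $\hat\Phi_n(t)$ at a lag $j>2m$ is bounded by
$$\sum_k|a_ka_{k+j}|+16\alpha(j-2m)\le Mm^2(j-2m)^{-2/K}.$$
Thus $\mathrm{Var}\,\hat\Phi_n(t)\le Mm^2n^{-2/K}$. The set $\mathcal G_m$ has at most $Mm^M$ points. For small $\eta$, Chebyshev's inequality gives $\max_{\mathcal G_m}|\hat\Phi_n-\Phi_Y|\le1/(8m)$ with the required probability. On this event the selected and the true $\Phi_Y$ differ by at most $3/(8m)$ on $\mathcal G_m$. By (9), passing to $\mathcal T_m$ adds $O(m^{-2})$. □

*Proof of Theorem 2.4.* Both losses are uniformly bounded, by (A1) and Lemma C. So it suffices to work on the event of Lemma 3.3. Part (i) then follows from Lemma 3.2.

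Let the tilde refer to the selected model. For $1\le T\le\ln m$, Fourier inversion, Lemma C and $\gamma\approx\tilde\gamma$ give
$$\|f_{\tilde X}-f_X\|_\infty\le T\sup_{|\tau|\le T}|\phi_{\tilde X}(\tau)-\phi_X(\tau)|+M\exp(-\kappa T^{1/\gamma}).\tag{15}$$
With $T=(\delta\ln m)^\gamma$ both terms are $\approx0$, which proves (ii). □

### 3.3. Errors of arbitrary smoothness

*Proof of Theorem 2.6.* We again work on the event of Lemma 3.3. The innovations are centered and sub-Gaussian, so $\phi_X$ and $\phi_{\tilde X}$ are entire and bounded by $\exp(M|z|^2)$. For $T\ge1$ consider
$$F(\zeta)=(\phi_X-\phi_{\tilde X})\big(r(\zeta+\zeta^{-1})/2\big),\qquad1\le|\zeta|\le R:=2eT/r.$$
By Lemma 3.2, $|F|\le m^{-\kappa}$ on the inner circle for large $m$. On the outer circle, $|F|\le2\exp(MT^2)$. Every point of $[-T,T]$ corresponds to some $\zeta$ with $1\le|\zeta|\le R/e$. By Hadamard's three circles theorem,
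$$\sup_{|\tau|\le T}|\phi_X(\tau)-\phi_{\tilde X}(\tau)|\le2\exp\Big(MT^2-\frac{\kappa\ln m}{\ln R}\Big).$$
Take $T^2=\delta'\ln m/\ln\ln m$ with a small $\delta'>0$. For large $m$ we have $\ln R\le\ln\ln m$, and the bound is at most $2\exp(-T^2)$. Since $1/\gamma<2$, the result follows from (15). □

*Proof of Theorem 2.7.* Here the constants depend on $\gamma$ only. Condition (A1) holds for large $K$; indeed $\mathrm{Re}\,C\ge1/2$, because $(c_k)_{k\ge0}$ is convex and decreases to zero.

*Step 1: two innovation densities.* Let $f_Z$ be the equal mixture of the standard normal density and the density proportional to $(1-|x|/\sqrt{10})_+^2$. The latter has variance one, fourth moment $20/7$, and characteristic function $6(y-\sin y)/y^3$, where $y=\sqrt{10}\,u$. Thus $\nu=-1/14$ and $\phi_Z(u)\ge(1+u^2)^{-M}$.

Let $p\ge8$ be a multiple of four, and put
$$h_p(x)=(2^pp!)^{-1/2}\frac{d^p}{dx^p}e^{-x^2},\qquad f_{\tilde Z}=f_Z+h_p/10.$$
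By the inequality for Hermite functions in [13], $|h_p(x)|\le e^{-x^2/2}$. Hence $f_{\tilde Z}$ is a density, with sub-Gaussian tails uniformly in $p$. Its first $p-1$ moments equal those of $f_Z$.

The Fourier transform of $h_p$ is
$$\hat h_p(u)=\sqrt\pi\,(2^pp!)^{-1/2}u^pe^{-u^2/4}\ge0.$$
By Stirling's formula, it is at least $\kappa p^{-1/4}$ for $|u-\sqrt{2p}|\le1$. Since $\phi_{\tilde Z}\ge\phi_Z>0$, Lemma C gives
$$f_{\tilde X}(0)-f_X(0)\ge\frac1{20\pi}\int\hat h_p(u)\prod_{k\ge1}\phi_Z(c_ku)\,du\ge\exp(-Mp^{1/(2\gamma)}).\tag{16}$$

*Step 2: the errors.* Let $f_\epsilon=\omega^2$, where $\omega$ is real and even, $\int\omega^2=1$, and its Fourier transform $\hat\omega$ is smooth and supported in $[-1,1]$. Both models then belong to $\Theta_K^{\rm sg}$ for large $K$.

Put $\Omega(y)=\prod_{j=1}^n\omega(y_j)$. Let $\Pi_1,\dots,\Pi_n$ be i.i.d. with the density $|\hat\omega|^2/(2\pi)$; they are symmetric and bounded by one. For $l\le n$ let $x^{(l)}=(c_{j-l})_{j=1}^n$, and let $\partial$ be the derivative in this direction. Put $W=\sum_jx_j^{(l)}\Pi_j$. By Plancherel's identity, $\|\partial^k\Omega\|_2=\|W^k\|_2$. Leibniz's rule therefore gives
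$$\|\partial^p\Omega^2\|_1\le2^p\|W\|_{2p}^p.$$
Khintchine's inequality yields the two bounds
$$\|W\|_{2p}\le\sqrt{2p}\,\|x^{(l)}\|_2,\qquad\|W\|_{2p}\le\sum_{k<p}c_k+\sqrt{2p}\Big(\sum_{k\ge p}c_k^2\Big)^{1/2}\le Mp^{1-\gamma}.$$
We apply the first one to two of the $p$ factors, and the second one to the others.

The first $p-1$ moments of $Z$ and $\tilde Z$ agree. By Taylor's formula, the $L^1$ distance between the densities of $Zx^{(l)}+(\epsilon_j)_{j=1}^n$ and $\tilde Zx^{(l)}+(\epsilon_j)_{j=1}^n$ is at most
$$\frac{\mathrm E|Z|^p+\mathrm E|\tilde Z|^p}{p!}\|\partial^p\Omega^2\|_1\le\|x^{(l)}\|_2^2\,(Mp^{1/2-\gamma})^p.$$

*Step 3: conclusion.* Replace $Z_n,Z_{n-1},\dots$ by copies of $\tilde Z$, one at a time. The contribution of the innovations not yet replaced tends to zero in probability. Its effect in total variation therefore vanishes, because the error vector has a density. Since $\sum_l\|x^{(l)}\|_2^2=n\|c\|_2^2$, the total variation distance between the two distributions of $(Y_1,\dots,Y_n)$ is at most
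$$n\|c\|_2^2(Mp^{1/2-\gamma})^p.$$
This tends to zero if $p\sim M'\ln n/\ln\ln n$ with $M'>1/(\gamma-1/2)$. The result now follows from (16) and Le Cam's two-point bound. □

## Appendix A

**Lemma A.** *Let $F$ be integrable on the torus of dimension $d\le2$. Assume that $F$ is within $\Delta$ in $L^1$ of a trigonometric polynomial of degree at most $L\geq1$ in each variable. Then*
$$\|F\|_1\le10\Delta+(4L)^d\max_{\|l\|_\infty\le2L}|\hat F(l)|.$$

*Proof.* The de la Vallée Poussin operator $S$ reproduces such polynomials and has norm at most $3^d$ on $L^1$. Hence $\|F-SF\|_1\le10\Delta$. Moreover, $SF$ has degree less than $2L$, and its coefficients are bounded in modulus by those of $F$. □

**Lemma B.** *If $C$ is bounded and $\epsilon$ satisfies* (SM), *then so does $X+\epsilon$.*

*Proof.* Fix $t$ and let $F=\sum_jb_jU_j$, where $U_j=\exp(i\sum_la_{j-l}Z_l)$. The partial derivatives of $F$ in $Z_l$ satisfy
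$$\partial_lF=i\sum_jb_ja_{j-l}U_j,\qquad|\partial_l^2F|\le R_l:=\sum_j|b_j|a_{j-l}^2.$$
Consequently, $\sum_l|\partial_lF|^2\le\|\check a\|_\infty^2\|b\|_2^2$ and $\sum_lR_l^2\le\|a\|_2^4\|b\|_2^2$.

Let $F_l$ and $F_l'$ be the values of $F$ and $\partial_lF$ when $Z_l$ is set to zero. Both are independent of $Z_l$, and
$$|F-F_l|\le|Z_lF_l'|+Z_l^2R_l,\qquad|F_l'|\le|\partial_lF|+|Z_l|R_l.$$
Since $\mathrm EZ^4<\infty$, we get $\|F-F_l\|_2\le\|\partial_lF\|_2+MR_l$. By the Efron–Stein inequality,
$$\mathrm{Var}F\le\sum_l\mathrm E|F-F_l|^2\le M_t\|b\|_2^2.$$

For $X+\epsilon$, condition on the errors. This multiplies each $b_j$ by a number of modulus one, so the conditional variance obeys the same bound. The variance of the conditional mean is controlled by (SM). □

**Lemma C.** *Assume* (A1) *and* (A2). *Then, for $|u|\ge1$,*
$$|\phi_X(u)|\le\exp(-\kappa|u|^{1/\gamma}),\qquad\sum_k\ln(1+u^2c_k^2)\le M|u|^{1/\gamma}.$$

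*Proof.* By (A2), $|\phi_Z(y)|\le\exp(-y^2/4)$ on a fixed neighbourhood of zero. Apply this to $y=uc_k$ for $k\ge M|u|^{1/\gamma}$. The sum of $u^2c_k^2$ over these $k$ is at least $\kappa|u|^{1/\gamma}$, which gives the first bound. The second sum is at most $\int_0^\infty\ln(1+Mu^2x^{-2\gamma})\,dx$, and a change of variables completes the proof. □

## References

[1] Arteche, J. (2004). Gaussian semiparametric estimation in long memory in stochastic volatility and signal plus noise models. *J. Econometrics* **119**, 131–154.

[2] Bellare, M., Coppersmith, D., Håstad, J., Kiwi, M. and Sudan, M. (1996). Linearity testing in characteristic two. *IEEE Trans. Inform. Theory* **42**, 1781–1795.

[3] Capitao-Miniconi, J., Gassiat, E. and Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

[4] Cheng, Q. (1992). On the unique representation of non-Gaussian linear processes. *Ann. Statist.* **20**, 1143–1145.

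[5] Comte, F., Dedecker, J. and Taupin, M.L. (2008). Adaptive density deconvolution with dependent inputs. *Math. Methods Statist.* **17**, 87–112.

[6] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.

[7] Findley, D.F. (1986). The uniqueness of moving average representations with independent and identically distributed random variables for non-Gaussian stationary time series. *Biometrika* **73**, 520–521.

[8] Gassiat, E., Le Corff, S. and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Mach. Learn. Res.* **21**. arXiv:1902.01070.

[9] Gassiat, E., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**, 303–323.

[10] Giannakis, G.B. and Mendel, J.M. (1989). Identification of nonminimum phase systems using higher order statistics. *IEEE Trans. Acoust. Speech Signal Process.* **37**, 360–377.

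[11] Giraitis, L. and Surgailis, D. (1999). Central limit theorem for the empirical process of a linear sequence with long memory. *J. Statist. Plann. Inference* **80**, 81–93.

[12] Hurvich, C.M., Moulines, E. and Soulier, P. (2005). Estimating long memory in volatility. *Econometrica* **73**, 1283–1328.

[13] Indritz, J. (1961). An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.* **12**, 981–983.

[14] Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* **20**, 69–76.

[15] Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences. *Electron. J. Statist.* **2**, 722–740.

[16] Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* **65**, 139–165.

[17] Lii, K.S. and Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for nonGaussian linear processes. *Ann. Statist.* **10**, 1195–1208.

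[18] Lukacs, E. (1970). *Characteristic Functions*, 2nd ed. Griffin, London.

[19] Masry, E. (1991). Multivariate probability density deconvolution for stationary random processes. *IEEE Trans. Inform. Theory* **37**, 1105–1115.

[20] Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* **18**, 375–389.
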